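\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bI}{\mathbf I}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bY}{\mathbf Y}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bbf}{\mathbf f}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bz}{\mathbf z}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bom}{\boldsymbol\omega}
\newcommand{\hf}{\hat{\mathbf f}}
\newcommand{\tf}{\tilde{\mathbf f}}
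\newcommand{\hw}{\hat{\mathbf w}}
\newcommand{\WC}{\mathcal W_{\mathrm C}}
\newcommand{\EC}{\mathcal E_{\mathrm C}}
\newcommand{\EL}{\mathcal E_{\mathrm L}}
\newcommand{\RC}{\bar{\mathcal E}_{\mathrm C}}
\newcommand{\RL}{\bar{\mathcal E}_{\mathrm L}}
\newcommand{\rate}{\psi^{\mathrm C}_{n,M}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm F}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\par\medskip\noindent\textsc{\underline{#1}}\ }

\title{Short proofs of the optimal rates for aggregation\\ of affine estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng [arXiv:2609.07166] determined the minimax rate for convex aggregation of affine estimators when one sample is used for both the candidates and the weights, and showed that minimizing Mallows' $C_p$ attains it. The upper bounds were proved by localization, mixed-tail chaining and peeling. The lower bound was proved with restricted isometries, packing codes and Fano's lemma.

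We prove the same results, at full strength, without these tools. The upper bounds follow from one inequality that holds on a whole linear space of weights. Its proof applies the Hanson--Wright inequality on a single $1/2$-net. The lower bound follows from an explicit dictionary whose convex hull contains a cube of the right dimension, so that only signs have to be tested. The same two arguments give Peng's lower and upper bounds for linear aggregation.
\end{abstract}

\section{Introduction}

An aggregation procedure combines $M$ estimators and tries to do almost as well as their best combination. Its quality is measured by the amount by which its loss exceeds that of the best combination. This paper concerns affine candidates, such as least squares and ridge estimators, that are computed from the same $n$ observations as the weights.

\subsection{Motivation}

For deterministic candidates, the optimal rates of model-selection, convex and linear aggregation go back to \citet{Nem} and \citet{Tsy}. For affine candidates, model-selection aggregation was studied by \citet{LB}, \citet{DS} and \citet{Dai}, and its optimal rate was found by \citet{Bel18}. The convex case was settled by \citet{Peng}. The main theorem of that paper is that the rate is the same as for deterministic candidates, and that the minimizer of Mallows' $C_p$ over the simplex attains it, in probability and in expectation.

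Peng's proof is the only one we know. For small $M$, it localizes a quadratic process, bounds it at each radius by chaining, and joins the radii by peeling. For large $M$, it applies the resulting bound to all segments between points of a grid, and combines this with two separate sampling arguments. The lower bound uses a different packing in each regime, one of them built on a restricted isometry. Our aim is a proof in which each half takes about a page.

\subsection{Contributions}

Theorems~\ref{t1}--\ref{t5} below imply the theorems with the same numbers in \citet{Peng}, with no added assumptions. Theorems~\ref{t1}--\ref{t3} together form the main result. Our contribution lies in the proofs.

\begin{enumerate}
\item We treat the stochastic error as a \emph{bilinear} form on a space of affine maps, and we put the confidence level into the norm on that space. A bilinear form is controlled by its values on one net, and homogeneity extends the control to all radii. This replaces localization, chaining and peeling (Lemma~\ref{l:key}). The bound for small $M$ is then immediate, and the bound for large $M$ takes one variance identity.

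\item We write down $M$ vectors of length at most $\sqrt n/2$ whose convex hull contains $\{-1,1\}^d$, where $d/n$ is at least a sixth of the claimed rate (Lemma~\ref{l:blocks}). In both regimes, the lower bound reduces to testing the sign of a normal mean. This replaces the restricted isometry, both packing codes and Fano's lemma.

\item Linear aggregation needs no separate concentration or testing argument. Its upper bound also improves slightly: the term $(D+x)^2/s$ in Peng's deviation inequality disappears.
\end{enumerate}

The only results we quote without proof are the Hoeffding and Hanson--Wright inequalities, for one fixed vector and one fixed matrix. The original proof uses both as well.

\subsection{Other related work}

Several ingredients are borrowed. The reduction by strong convexity (Lemma~\ref{l:basic}) is the first step of Peng's proof and follows \citet[Section~4]{Bel18}. Bellec also showed that the negative quadratic term absorbs the noise in any one fixed direction; compare the offset processes of \citet{LRS}. Bounding a bilinear form on a net is a textbook method \citep[Section~4.4]{Ver}. Peng uses it for linear aggregation, in a Euclidean norm and under a stable-rank condition. Our norm is related to the radius-dependent seminorms in Peng's chaining argument. The sampling argument is Maurey's \citep{Pis}, and its use in convex aggregation is well established \citep{Lec,Bel18,Bel19}.

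In the lower bound, testing the coordinates of a cube is the method of \citet{Ass}. The rank-one matrices that turn a deterministic dictionary into linear estimators are Peng's. Placing point sets in orthogonal blocks is a known device for approximating a ball by a polytope with few vertices; see \citet{BF} and \citet{Koc} for that problem.

Choosing weights by the criterion of \citet{Mal} is known in econometrics as Mallows model averaging \citep{Han}. \citet{CY} study the complementary question of how much the best convex combination gains over the best single candidate.

\subsection{Organization}

Section~\ref{s:setup} fixes the notation. Sections~\ref{s:convex} and~\ref{s:linear} state the results for convex and linear aggregation, and Section~\ref{s:disc} comments on the scope of the method. The Appendix contains the complete proofs.

\section{Problem setup}\label{s:setup}

\subsection{Setup and notation}

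The observation is $\bY=\bbf+\bxi\in\R^n$, where $\bbf$ is unknown. The errors $\xi_i$ are i.i.d.\ with mean zero and known variance $\sigma^2>0$. In the lower bounds they are Gaussian. In the upper bounds we assume only that, for some $\kappa\ge1$,
\begin{equation}\label{e:sg}
\|\xi_i\|_{\psi_2}\le\kappa\sigma,\qquad\text{that is,}\qquad \E\exp\{\xi_i^2/(\kappa\sigma)^2\}\le2 .
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\op}$ and $\|\cdot\|_{\F}$ for the operator and Frobenius norms, and $\be_j$ for the coordinate vectors. For $d\le n$, we identify $\R^d$ with the span of $\be_1,\dots,\be_d$ in $\R^n$. The letter $C$ denotes universal constants. For $F>0$, let $\mathcal F_n(F)=\{\bbf:\|\bbf\|\le F\sqrt n\}$.

A collection $\mathcal M$ consists of $M\ge2$ deterministic pairs $(\bA_j,\bb_j)\in\R^{n\times n}\times\R^n$, which define the candidates $\hf_j=\bA_j\bY+\bb_j$. For every $\bu\in\R^M$, put
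\[
\bA_{\bu}=\sum_{j}u_j\bA_j,\qquad \bb_{\bu}=\sum_ju_j\bb_j,\qquad \hf_{\bu}=\bA_{\bu}\bY+\bb_{\bu}.
\]
For $A\ge1$, the family $\mathbb M_{M,A}$ consists of the collections with $\max_j\|\bA_j\|_{\op}\le A$. Its subfamily $\mathbb M_{M,A,B}$, for $B>0$, also requires $\max_j\|\bb_j\|\le B\sqrt n$. Its subfamily $\mathbb M^{(0)}_{M,A}$ requires all $\bb_j$ to vanish.

\subsection{Definitions of minimax optimality}

An estimator $\tf$ has loss $L_n(\tf,\bbf)=\|\tf-\bbf\|^2/n$ and risk $R_n(\tf,\bbf)=\E L_n(\tf,\bbf)$. Its excess loss and excess risk over a weight set $\mathcal W\subseteq\R^M$ are
\[
\mathcal E(\tf)=L_n(\tf,\bbf)-\inf_{\bw\in\mathcal W}L_n(\hf_{\bw},\bbf),\qquad
\bar{\mathcal E}(\tf)=R_n(\tf,\bbf)-\inf_{\bw\in\mathcal W}R_n(\hf_{\bw},\bbf).
\]
Since $\E\inf\le\inf\E$, we always have $\bar{\mathcal E}(\tf)\le\E\,\mathcal E(\tf)$. The subscript $\mathrm C$ refers to the simplex $\WC=\{\bw\in[0,1]^M:\sum_jw_j=1\}$, and the subscript $\mathrm L$ to $\mathcal W=\R^M$.

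A rate is minimax optimal if two things hold. For some collection in the family, every estimator has a worst-case excess of at least that order. For all collections in the family and all admissible $\bbf$, one procedure has an excess of at most that order. For convex aggregation, the rate in question is
\[
\rate=\begin{cases}M/n,&M\le\sqrt n,\\[1mm] \sqrt{\log(1+M/\sqrt n)/n},&M>\sqrt n.\end{cases}
\]

\section{Convex aggregation}\label{s:convex}

\subsection{Lower bounds}

The rate $\rate$ cannot be improved, even for candidates without intercepts.

\begin{theorem}[Lower bound]\label{t1}
Let $\bxi\sim N(\mathbf 0,\sigma^2\bI_n)$, $F>0$ and $A>1$. Put $\lambda=1\wedge\sqrt{A^2-1}$ and $\gamma=1\wedge(\lambda F/\sigma)$, and let $M_0=\lceil10^4/\gamma^2\rceil$. If $M\ge M_0$, $n\ge2M_0^2$ and $\log M\le n/6$, then some $\mathcal M\in\mathbb M^{(0)}_{M,A}$ satisfies both
\[
\inf_{\tf}\sup_{\bbf\in\mathcal F_n(F)}\PP_{\bbf}\Big[\EC(\tf)\ge\frac{\gamma^2\sigma^2}{168}\rate\Big]\ge\frac1{28}
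\qquad\text{and}\qquad
\inf_{\tf}\sup_{\bbf\in\mathcal F_n(F)}\RC(\tf)\ge\frac{\gamma^2\sigma^2}{168}\rate .
\]
\end{theorem}

The constants depend on $F$ through $F/\sigma$, as they do in Peng's proof. Some such dependence is necessary, because the estimator $\mathbf 0$ has excess loss at most $F^2$.

\subsection{Upper bounds}

Let $\hw$ be any measurable minimizer over $\WC$ of
\[
C_p(\bw)=\|\hf_{\bw}-\bY\|^2+2\sigma^2\tr(\bA_{\bw}).
\]
The first bound places no restriction on the mean or on the intercepts.

\begin{theorem}[Upper bound]\label{t2}
Assume \eqref{e:sg}. For all $\bbf\in\R^n$, $\mathcal M\in\mathbb M_{M,A}$ and $x\ge0$,
\[
\PP_{\bbf}\Big[\EC(\hf_{\hw})>C\kappa^4A^2\,\frac{\sigma^2(M+x)}n\Big]\le e^{-x}.
\]
Moreover, $\RC(\hf_{\hw})\le\E\,\EC(\hf_{\hw})\le C\kappa^4A^2\sigma^2M/n$.
\end{theorem}

Here is the idea of the proof. By convexity, $n\,\EC(\hf_{\hw})$ is at most the value of
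\begin{equation}\label{e:Z}
Z(\bu)=2\langle\bxi,\hf_{\bu}\rangle-2\sigma^2\tr(\bA_{\bu})-\|\hf_{\bu}\|^2
\end{equation}
at a difference of two points of the simplex. We show that, for $t$ of order $\kappa^4(M+x)$ and with probability at least $1-e^{-x}$,
\begin{equation}\label{e:key}
2Z(\bu)\le\sigma^2\big\{t+t\|\bA_{\bu}\|_{\op}^2-\|\bA_{\bu}\|_{\F}^2\big\}
\end{equation}
for \emph{all} $\bu\in\R^M$. The simplex enters only afterwards, through $\|\bA_{\bu}\|_{\op}\le2A$.

For large $M$, a better bound holds when the mean and the intercepts are bounded.

\begin{theorem}[Upper bound]\label{t3}
Assume \eqref{e:sg} and put $\Lambda^2=\sigma^2+F^2+B^2$. For all $\bbf\in\mathcal F_n(F)$, $\mathcal M\in\mathbb M_{M,A,B}$, integers $1\le m\le M$ and $x\ge0$,
\begin{equation}\label{e:t3}
\PP_{\bbf}\Big[\EC(\hf_{\hw})>C\kappa^4A^2\Big\{\frac{\Lambda^2}m+\frac{\sigma^2m}n\log\frac{2eM}m+\frac{\sigma^2x}n\Big\}\Big]\le e^{-x}.
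\end{equation}
If $M>\sqrt n$ and $\ell=\log(eM/\sqrt n)\le n$, then
\begin{equation}\label{e:t3b}
\PP_{\bbf}\Big[\EC(\hf_{\hw})>C\kappa^4A^2\Big\{\Lambda^2\sqrt{\frac\ell n}+\frac{\sigma^2x}n\Big\}\Big]\le e^{-x},
\end{equation}
and $\RC(\hf_{\hw})\le\E\,\EC(\hf_{\hw})\le C\kappa^4A^2\Lambda^2\sqrt{\ell/n}$.
\end{theorem}

Note that $\ell\le2\log(1+M/\sqrt n)$. Hence, for fixed $F,A,B,\sigma$ and in the range of Theorem~\ref{t1}, the minimax rate over $\mathcal F_n(F)$ and $\mathbb M_{M,A,B}$ is $\rate$, and $\hf_{\hw}$ attains it.

\section{Linear aggregation}\label{s:linear}

\subsection{Lower bounds}

For $1\le D\le M$ and $s\in[1,\infty]$, let $\mathbb M^s_{M,D,A,B}$ consist of the collections in $\mathbb M_{M,A,B}$ for which the space $\{(\bA_{\bu},\bb_{\bu}):\bu\in\R^M\}$ has dimension $D$ and
\begin{equation}\label{e:sr}
\|\bA_{\bu}\|_{\op}^2\le\|\bA_{\bu}\|_{\F}^2/s\qquad\text{for all }\bu\in\R^M .
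\end{equation}
This is Peng's minimum-stable-rank condition.

\begin{theorem}[Lower bound]\label{t4}
Let $\bxi\sim N(\mathbf 0,\sigma^2\bI_n)$, $2\le D\le M\wedge n$ and $s\ge1$. Put $r=F^2\wedge(\sigma^2D/n)$. Some $\mathcal M\in\mathbb M^s_{M,D,A,B}$ satisfies both
\[
\inf_{\tf}\sup_{\bbf\in\mathcal F_n(F)}\PP_{\bbf}\Big[\EL(\tf)\ge\frac r{28}\Big]\ge\frac1{14}
\qquad\text{and}\qquad
\inf_{\tf}\sup_{\bbf\in\mathcal F_n(F)}\RL(\tf)\ge\frac r{14}.
\]
If $s\le n$, one may take $\bA_j=\bI_n/2$ for all $j$.
\end{theorem}

\subsection{Upper bounds}

Peng's truncated estimator $\hf^{\mathrm{TCp}}$ is defined as follows. Minimize $C_p$ over $\R^M$, and project the resulting aggregate onto the ball $\mathcal F_n(F)$. If there is no minimizer, return $\mathbf 0$.

\begin{theorem}[Upper bound]\label{t5}
Assume \eqref{e:sg}, and let $K_\kappa=K\kappa^4$, where $K$ is the universal constant of Lemma~\ref{l:key}. For all $\bbf\in\mathcal F_n(F)$, $\mathcal M\in\mathbb M^s_{M,D,A,B}$ and $x\ge0$,
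\begin{equation}\label{e:t5}
\PP_{\bbf}\Big[\EL(\hf^{\mathrm{TCp}})>4F^2\wedge\frac{K_\kappa\sigma^2(D+x)}n\Big]\le e^{-x}+e^{D-s/K_\kappa}.
\end{equation}
The right side is at most $2e^{-x}$ when $s\ge K_\kappa(D+x)$. If $s\ge K_\kappa\{D+\log(e+nF^2/(\sigma^2D))\}$, then
\[
\RL(\hf^{\mathrm{TCp}})\le C\kappa^4\{F^2\wedge(\sigma^2D/n)\}.
\]
\end{theorem}

Inequality \eqref{e:key} explains the role of the stable rank. Under \eqref{e:sr}, its last term absorbs its middle term as soon as $s\ge t$.

\section{Discussion}\label{s:disc}

Inequality \eqref{e:key} does not refer to a weight set. The proof of Theorem~\ref{t2} therefore applies unchanged to any compact convex set of weights on which $\|\bA_{\bw}-\bA_{\bw'}\|_{\op}\le2A$. It also allows $M$ to be replaced by the dimension of the span of the pairs $(\bA_j,\bb_j)$. The errors need not be identically distributed, provided that they are independent and centered, have a common variance and satisfy \eqref{e:sg}.

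We have not optimized the numerical constants. We also leave open Peng's question of whether a condition like \eqref{e:sr} is necessary for linear aggregation.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{t1}}

\begin{lemma}[A cube in a convex hull]\label{l:blocks}
Let $M\ge2$ and $\log M\le n/6$. There are an integer $d$ with $n\rate/6\le d\le n/4$ and vectors $\bv_1,\dots,\bv_M\in\R^d$ of norm at most $\sqrt n/2$ whose convex hull contains $\{-1,1\}^d$.
\end{lemma}

\begin{proof}
Suppose that $k$ and $p$ are positive integers with
\begin{equation}\label{e:kp}
k2^p\le M,\qquad k^2p\le n/4 .
\end{equation}
Split $d=kp\le n/4$ coordinates into $k$ blocks of length $p$. List all vectors whose entries are $\pm k$ on one block and zero elsewhere. There are $k2^p\le M$ of them, and we complete the list with zero vectors. Their norms are at most $k\sqrt p\le\sqrt n/2$. Every sign vector is the average of $k$ vectors of the list, one for each block.

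It remains to choose $k$ and $p$. If $M\le\sqrt n$, take $p=1$ and $k=\lfloor M/2\rfloor\ge M/3$. If $M>\sqrt n$, take
\[
p=\lfloor\log_2(1+M/\sqrt n)\rfloor\ge1,\qquad k=\big\lfloor\sqrt{n/(4p)}\big\rfloor .
\]
Since $n\ge6\log2>4$, we have $2^p\le2M/\sqrt n\le M$. Thus $p\le n/(6\log 2)\le n/4$, so $1\le k\le\sqrt n/2$, and \eqref{e:kp} holds. Finally, $\lfloor y\rfloor\ge y/2$ for $y\ge1$ gives $kp\ge\sqrt{np}/4\ge n\rate/6$.
\end{proof}

\begin{lemma}[Testing signs]\label{l:signs}
Let $1\le d\le n$ and $0<\delta\le\sigma$, and let $\bbf_0\in\R^n$ vanish on the first $d$ coordinates. Let $\bbf=\bbf_0+\delta\bom$, where $\bom$ is uniform on $\{-1,1\}^d$ and independent of $\bxi\sim N(\mathbf 0,\sigma^2\bI_n)$. Under the joint law, every estimator $\tf$ satisfies
\[
\E\|\tf-\bbf\|^2\ge\delta^2d/7,\qquad \PP\big[\|\tf-\bbf\|^2\ge\delta^2d/14\big]\ge1/14 .
\]
\end{lemma}

\begin{proof}
Let $H$ count the indices $i\le d$ with $\omega_i\tilde f_i\le0$, so that $\|\tf-\bbf\|^2\ge\delta^2H$. The pair $(\omega_i,Y_i)$ is independent of the other observations. The best guess of $\omega_i$ is therefore the sign of $Y_i$, which is wrong with probability $\PP[N(0,1)>\delta/\sigma]\ge\PP[N(0,1)>1]>1/7$. Hence
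\[
d/7\le\E H\le d/14+d\,\PP[H\ge d/14].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Take $d$ and $\bv_j$ from Lemma~\ref{l:blocks}. Since $n\rate\ge M\wedge\sqrt{n\log2}\ge M_0$, we have $\gamma^2d\ge1600$. Put $\delta=\gamma\sigma$ and $\tau=F\sqrt{n/2}$, so that $\delta\|\bv_j\|\le\lambda\tau$. Following Peng, we reserve one coordinate and set
\[
\bA_j=\Big(\be_n+\frac\delta\tau\bv_j\Big)\be_n^\top,\qquad\bb_j=\mathbf 0,\qquad\bbf=\tau\be_n+\delta\bom,\quad\bom\in\{-1,1\}^d .
\]
As $d<n$, each $\bv_j$ is orthogonal to $\be_n$, and $\|\bA_j\|_{\op}^2\le1+\lambda^2\le A^2$.

Each $\bom$ equals $\sum_jw_j\bv_j$ for some $\bw\in\WC$. It follows that $\|\bbf\|^2\le2\tau^2=nF^2$ and that $\hf_{\bw}=(Y_n/\tau)\bbf=(1+\xi_n/\tau)\bbf$. Thus $\|\hf_{\bw}-\bbf\|^2\le2\xi_n^2$, and every estimator satisfies
\[
n\,\EC(\tf)\ge\|\tf-\bbf\|^2-2\xi_n^2,\qquad n\,\RC(\tf)\ge\E_{\bbf}\|\tf-\bbf\|^2-2\sigma^2 .
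\]
Now draw $\bom$ uniformly and apply Lemma~\ref{l:signs}. By Markov's inequality, $\PP[2\xi_n^2>\delta^2d/28]\le56/(\gamma^2d)\le1/28$. So $n\,\EC(\tf)\ge\delta^2d/28$ with probability at least $1/14-1/28$. Likewise, the average of $n\,\RC(\tf)$ over $\bom$ is at least $\delta^2d/7-2\sigma^2\ge\delta^2d/28$. A supremum is at least an average, and $d\ge n\rate/6$, which proves both claims.
\end{proof}

\section{Proof of Theorem~\ref{t2}}

\subsection{Preliminaries}

We use Hoeffding's inequality \citep[Theorem~2.6.3]{Ver} and the Hanson--Wright inequality \citep[Theorem~1.1]{RV} in the following form. There is a universal $c>0$ such that, if the $\xi_i$ are independent and centered with variance $1$ and $\|\xi_i\|_{\psi_2}\le\kappa$, then for every fixed $\bv\in\R^n$, $\bS\in\R^{n\times n}$ and $y>0$,
\begin{equation}\label{e:hw}
\begin{aligned}
\PP\big[|\bv^\top\bxi|>y\big]&\le2\exp\Big(-\frac{cy^2}{\kappa^2\|\bv\|^2}\Big),\\
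\PP\big[|\bxi^\top\bS\bxi-\tr\bS|>y\big]&\le2\exp\Big(-c\min\Big\{\frac{y^2}{\kappa^4\|\bS\|_{\F}^2},\frac y{\kappa^2\|\bS\|_{\op}}\Big\}\Big).
\end{aligned}
\end{equation}

Recall the process $Z$ from \eqref{e:Z}. The next two lemmas hold for every $\bbf$ and every collection.

\begin{lemma}[Uniform bound on a subspace]\label{l:key}
There is a universal constant $K$ with the following property. Assume \eqref{e:sg}, and let $d\ge1$, $x\ge0$ and $t=K\kappa^4(d+x)$. Let $\mathcal U\subseteq\R^M$ be a fixed subspace such that $\{(\bA_{\bu},\bb_{\bu}):\bu\in\mathcal U\}$ has dimension at most $d$. Then, with probability at least $1-e^{-x}$,
\[
2Z(\bu)\le\sigma^2\big\{t+t\|\bA_{\bu}\|_{\op}^2-\|\bA_{\bu}\|_{\F}^2\big\}\qquad\text{for all }\bu\in\mathcal U .
\]
\end{lemma}

\begin{proof}
Dividing $\bbf$, $\bxi$ and the $\bb_j$ by $\sigma$, we may assume that $\sigma=1$. The affine maps $h_{\bu}(\bz)=\bA_{\bu}(\bbf+\bz)+\bb_{\bu}$, $\bu\in\mathcal U$, form a vector space $\mathcal H$ of dimension at most $d$, and $h_{\bu}(\bxi)=\hf_{\bu}$. For affine maps $g$ and $h$ of $\R^n$, with $h(\bz)=\ba+\bC\bz$, define a norm and a random bilinear form by
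\[
N(h)^2=\|\ba\|^2+\|\bC\|_{\F}^2+t\|\bC\|_{\op}^2,\qquad
\Gamma(g,h)=\langle g(\bxi),h(\bxi)\rangle-\E\langle g(\bxi),h(\bxi)\rangle .
\]
Let $\mathcal B$ be the unit ball of $(\mathcal H,N)$, and let $g_0(\bz)=\bz/\sqrt t$.

\step{Step 1: One pair.}
Fix $h(\bz)=\ba+\bC\bz$ in $\mathcal B$ and $g(\bz)=\ba_1+\bC_1\bz$ in $\mathcal B\cup\{g_0\}$. The norms $\|\ba\|$, $\|\ba_1\|$ and $\|\bC\|_{\F}$ are at most $1$, and $\|\bC\|_{\op}$ and $\|\bC_1\|_{\op}$ are at most $1/\sqrt t$. We have $\Gamma(g,h)=\bv^\top\bxi+\bxi^\top\bS\bxi-\tr\bS$, where $\bv=\bC_1^\top\ba+\bC^\top\ba_1$ and $\bS=\bC_1^\top\bC$ satisfy
\[
\|\bv\|\le2/\sqrt t,\qquad\|\bS\|_{\F}\le\|\bC_1\|_{\op}\|\bC\|_{\F}\le1/\sqrt t,\qquad\|\bS\|_{\op}\le1/t .
\]
Apply \eqref{e:hw} with $y=1/32$, and take $K=6\cdot2^{12}/c$. This gives
\begin{equation}\label{e:pair}
\PP\big[|\Gamma(g,h)|>1/16\big]\le4\exp(-2^{-12}ct/\kappa^4)=4e^{-6(d+x)} .
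\end{equation}

\step{Step 2: One net.}
Let $\mathcal N$ be a maximal subset of $\mathcal B$ whose points are more than $1/2$ apart in the norm $N$. The balls of radius $1/4$ around these points are disjoint and lie in $\frac54\mathcal B$, so $|\mathcal N|\le5^d$ by comparing volumes. By maximality, $\mathcal B\subseteq\mathcal N+\frac12\mathcal B$. Every linear functional $\varphi$ on $\mathcal H$ thus satisfies $\sup_{\mathcal B}|\varphi|\le\max_{\mathcal N}|\varphi|+\frac12\sup_{\mathcal B}|\varphi|$, that is,
\begin{equation}\label{e:net}
\sup_{\mathcal B}|\varphi|\le2\max_{\mathcal N}|\varphi| .
\end{equation}
By \eqref{e:pair}, outside an event of probability at most $8\cdot25^de^{-6(d+x)}\le e^{-x}$, we have $|\Gamma(g,h)|\le1/16$ for all $g\in\mathcal N\cup\{g_0\}$ and $h\in\mathcal N$. Apply \eqref{e:net} to $\Gamma(g_0,\cdot)$, and also to each argument of $\Gamma$ in turn. By homogeneity,
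\[
|\Gamma(g_0,h)|\le N(h)/8,\qquad|\Gamma(h,h)|\le N(h)^2/4\qquad\text{for all }h\in\mathcal H .
\]

\step{Step 3: Conclusion.}
Let $h=h_{\bu}$ and $\rho^2=\E\|h(\bxi)\|^2=\|\bA_{\bu}\bbf+\bb_{\bu}\|^2+\|\bA_{\bu}\|_{\F}^2$. Then $N(h)^2=\rho^2+t\|\bA_{\bu}\|_{\op}^2$ and $\E\langle\bxi,h(\bxi)\rangle=\tr\bA_{\bu}$. Therefore
\begin{align*}
2Z(\bu)&=4\sqrt t\,\Gamma(g_0,h)-2\Gamma(h,h)-2\rho^2\le\tfrac12\sqrt t\,N(h)+\tfrac12N(h)^2-2\rho^2\\
&\le t+N(h)^2-2\rho^2=t+t\|\bA_{\bu}\|_{\op}^2-\rho^2 .
\end{align*}
Since $\rho^2\ge\|\bA_{\bu}\|_{\F}^2$, the lemma follows.
\end{proof}

\begin{lemma}[Basic inequality]\label{l:basic}
If $\hw$ minimizes $C_p$ over a convex set $\mathcal W$, then for all $\bw\in\mathcal W$,
\[
\|\hf_{\hw}-\bbf\|^2-\|\hf_{\bw}-\bbf\|^2\le Z(\hw-\bw).
\]
\end{lemma}

\begin{proof}
Put $\bu=\hw-\bw$. The left side equals
\[
2\langle\hf_{\hw}-\bbf,\hf_{\bu}\rangle-\|\hf_{\bu}\|^2
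=Z(\bu)+\big\{2\langle\hf_{\hw}-\bY,\hf_{\bu}\rangle+2\sigma^2\tr\bA_{\bu}\big\}.
\]
The term in braces is $\langle\nabla C_p(\hw),\hw-\bw\rangle$, which is at most zero by first-order optimality.
\end{proof}

\subsection{Proof of the main results in Theorem~\ref{t2}}

Let $\bw^\circ$ minimize the realized loss over $\WC$. By Lemma~\ref{l:basic},
\begin{equation}\label{e:reduce}
n\,\EC(\hf_{\hw})\le Z(\hw-\bw^\circ).
\end{equation}
Every $\bu\in\WC-\WC$ has $\|\bA_{\bu}\|_{\op}\le2A$. For such $\bu$, the inequality of Lemma~\ref{l:key} implies
\begin{equation}\label{e:bounded}
Z(\bu)\le3K\kappa^4A^2\sigma^2(d+x).
\end{equation}
Taking $\mathcal U=\R^M$ and $d=M$ proves the tail bound. Integrating it proves the bound in expectation.\qed

\section{Proof of Theorem~\ref{t3}}

\step{Step 1: Maurey sampling.}
Let $\mathcal G$ be the set of averages of $m$ coordinate vectors of $\R^M$, with repetitions allowed, and let $\mathcal D=\mathcal G-\mathcal G$. This is a deterministic subset of $\WC-\WC$, and
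\[
|\mathcal D|\le\binom{M+m-1}m^2\le\Big(\frac{2eM}m\Big)^{2m}.
\]
Fix $\bY$ and let $\bu=\hw-\bw^\circ$, as in \eqref{e:reduce}. Draw indices $I_1,\dots,I_m$ with law $\hw$ and $J_1,\dots,J_m$ with law $\bw^\circ$, all independently, and write $\E'$ for the expectation over these draws. The vector $\bU=m^{-1}\sum_{i}(\be_{I_i}-\be_{J_i})$ lies in $\mathcal D$ and has mean $\bu$. Since $Z(\bu)$ is a linear function of $\bu$ minus $\|\hf_{\bu}\|^2$,
\begin{equation}\label{e:maurey}
n\,\EC(\hf_{\hw})\le Z(\bu)=\E'Z(\bU)+\E'\|\hf_{\bU}-\hf_{\bu}\|^2\le\max_{\mathcal D}Z+\frac2m\max_j\|\hf_j\|^2 .
\end{equation}
The last step adds the variances of the $2m$ independent summands of $\hf_{\bU}$.

\step{Step 2: The two maxima.}
Apply Lemma~\ref{l:key} to the span of each point of $\mathcal D$, with $d=1$ and with $x+\log(2|\mathcal D|)$ in place of $x$. By \eqref{e:bounded} and a union bound, with probability at least $1-e^{-x}/2$,
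\[
\max_{\mathcal D}Z\le3K\kappa^4A^2\sigma^2\{2+x+2m\log(2eM/m)\}.
\]
Next, \eqref{e:sg} gives $\E\exp\{\|\bxi\|^2/(\kappa\sigma)^2\}\le2^n$. By Markov's inequality, $\|\bxi\|^2\le\kappa^2\sigma^2(n+1+x)$ with probability at least $1-e^{-x}/2$. In that case
\[
\max_j\|\hf_j\|^2\le\big(A\|\bxi\|+AF\sqrt n+B\sqrt n\big)^2\le C\kappa^2A^2(n\Lambda^2+\sigma^2x).
\]
Inserting both bounds in \eqref{e:maurey} proves \eqref{e:t3}.

\step{Step 3: The value of $m$.}
If $M>\sqrt n$ and $\ell\le n$, take $m=\lceil\sqrt{n/\ell}\,\rceil$. Since $1\le\ell\le n$, we have $m\le M$, $m\le2\sqrt{n/\ell}$ and $\log(2eM/m)\le\ell+\log(2\sqrt\ell)\le2\ell$. Hence
\[
\frac1m+\frac mn\log\frac{2eM}m\le5\sqrt{\frac\ell n}.
\]
This proves \eqref{e:t3b}, and integration gives the bound in expectation.\qed

\section{Proof of Theorem~\ref{t4}}

Take $\bA_j=\mathbf 0$, $\bb_j=B\be_{j\wedge D}$ and $d=D$. If $s\le n$, we may instead take $\bA_j=\bI_n/2$ for all $j$, with $\bb_j=B\be_j$ for $j<D$, $\bb_j=\mathbf 0$ for $j\ge D$, and $d=D-1$. Both collections lie in $\mathbb M^s_{M,D,A,B}$.

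In both cases, every $\bbf\in\R^d$ equals $\bb_{\bw}$ for some $\bw$ with $\bA_{\bw}=\mathbf 0$. (In the second case, choose $w_D$ so that the weights sum to zero.) For such $\bbf$, the best loss and the best risk over $\R^M$ are zero. Apply Lemma~\ref{l:signs} with $\bbf_0=\mathbf 0$ and $\delta^2=nr/D\le\sigma^2$. The cube lies in $\mathcal F_n(F)$ because $\delta^2d\le nF^2$, and the two bounds follow from $\delta^2d\ge nr/2$.\qed

\section{Proof of Theorem~\ref{t5}}

\step{Step 1: The bound in probability.}
Both $\bbf$ and $\hf^{\mathrm{TCp}}$ lie in $\mathcal F_n(F)$, so $\EL(\hf^{\mathrm{TCp}})\le4F^2$ always. Put $x'=x\wedge(s/K_\kappa-D)$. If $x'<0$, the right side of \eqref{e:t5} exceeds $1$. Otherwise, apply Lemma~\ref{l:key} with $\mathcal U=\R^M$, $d=D$ and $t=K_\kappa(D+x')\le s$. By \eqref{e:sr}, with probability at least $1-e^{-x'}$,
\begin{equation}\label{e:lin}
Z(\bu)\le\sigma^2t/2\qquad\text{for all }\bu\in\R^M .
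\end{equation}

On this event $C_p$ has a minimizer $\hw$ over $\R^M$. Indeed, if $\hf_{\bu}=\mathbf 0$, then $Z(y\bu)=-2y\sigma^2\tr\bA_{\bu}$ is bounded above in $y\in\R$, so $\tr\bA_{\bu}=0$. Thus $\tr\bA_{\bw}$ is a linear function of $\hf_{\bw}$, and $C_p(\bw)$ is $\|\hf_{\bw}\|^2$ plus an affine function of $\hf_{\bw}$. Such a function attains its minimum on the span of the $\hf_j$.

Lemma~\ref{l:basic} and \eqref{e:lin} now give $\EL(\hf_{\hw})\le K_\kappa\sigma^2(D+x)/n$. Projection onto $\mathcal F_n(F)$ does not increase the distance to $\bbf$. Since $e^{-x'}\le e^{-x}+e^{D-s/K_\kappa}$, this proves \eqref{e:t5}.

\step{Step 2: The bound in risk.}
Integrating the tail of the excess loss over $[0,4F^2]$ gives
\[
\RL(\hf^{\mathrm{TCp}})\le\E\,\EL(\hf^{\mathrm{TCp}})\le\frac{K_\kappa\sigma^2(D+1)}n+4F^2e^{D-s/K_\kappa}.
\]
Under the stated condition on $s$, the last term is at most $4\sigma^2D/n$. Together with the bound $4F^2$, this proves the theorem.\qed

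\end{document}
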